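# Exact Search for Binary Inner Products and Set Containment on Sets of Logarithmic Size over Any Vocabulary

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetric minwise hashing (MH-ALSH) indexes $n$ sparse documents for set overlap, with a query exponent that does not depend on the vocabulary. Its guarantee is approximate, and its polynomial speedup is lost when exact answers are required at overlaps of order $\log n$. We remove the approximation for sets of logarithmic size.

Suppose that one side of the problem (the queries or the documents) has at most $K\log n$ tokens per set and the other at most $C\log n$, where $1\le K\le C$ and $C\ge2$. For every fixed $\varepsilon>0$, we give an index with space and preprocessing time $\tilde O(n^{1+\varepsilon})$. It finds a document of maximum overlap, and counts the documents at every overlap value, in time
$$\tilde O\big(n^{1-\Omega(1/(K\log^2 C))}\big).$$
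The longer side thus enters the exponent only logarithmically. The hidden factors are polynomial in the query length and in the logarithms of $n$ and of the vocabulary size. With probability at least $1-1/n$, the index is correct on all queries simultaneously.

A second index handles each fixed query with probability at least $1-1/n$. If the best document misses at most $\delta\log n$ query tokens, with $\delta\ge1$, its expected time is $\tilde O(n^{1-\Omega(1/(\sqrt{C\delta}\log^2C))})$.

These bounds save a fixed power of $n$ only when $C$ is bounded. For general thresholds, some dependence on $C$ is necessary under the Orthogonal Vectors conjecture.

## 1 Introduction

Keyword search and record matching often compare a short string with much longer ones. A menu that mentions both words of the query "vegan ramen" should outrank a menu that mentions one, however many other dishes it lists. The resemblance estimated by minwise hashing [1] does not respect this order. Shrivastava and Li [2] repaired this by padding documents and queries differently before hashing. Their index returns an approximately best document. This paper is about returning a best one.

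### 1.1 Sparse Binary Data, Overlap, and Containment

A collection $\mathcal C$ consists of $n\ge2$ documents, each a set of at most $M$ tokens from a vocabulary $[D]$. A query $q$ has at most $f$ tokens. The *overlap* $a=|q\cap x|$ is the inner product of the two indicator vectors, and the *containment* is $a/|q|$. Both give the same ranking. The vocabulary may be vastly larger than $M$ and $f$.

### 1.2 Exact and Approximate Maximum Inner Product Search (MIPS)

Exact MIPS asks for a document maximizing $|q\cap x|$. The $(S_0,cS_0)$ version, with $c<1$, asks for overlap above $cS_0$ whenever overlap at least $S_0$ is available. To distinguish neighboring overlap values one needs $c=1-1/S_0$.

### 1.3 Shortcomings of Existing Approaches

Chosen Path [3] and Supermajorities [4] improve the exponent of MH-ALSH, and data-dependent hashing [5] also applies. All of these are designed for a constant gap between near and far overlaps.

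Work on exact search has concentrated on full containment, or equivalently partial match [6]. For $D=C\log n$, Chan [7] obtained query time $n^{1-\Omega(1/(C\log C))}$. Gajulapalli, Golovnev, King and Saraogi [8] matched this deterministically. Chen and Williams [9] reduce general thresholds to containment, at the price of a dimension exponential in $C$. The polynomial method [10, 11] handles general thresholds more efficiently, but those algorithms need a large batch of queries.

The closest earlier result is due to Andoni, Jiang and Weinstein [12]. They solve partial match with $C\log n$ wildcards in any dimension, in space $O(n^{1.1})$ and expected time $n^{1-\Omega(1/(C\log^2C))}$. This includes deciding whether a query with $C\log n$ tokens contains some document. It does not treat general thresholds, and its saving is inversely proportional to the size of the longer set.

### 1.4 Our Contributions

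Let $s=\min\{f,M\}$ and $U=\max\{f,M\}$. An index of all subsets of at most $k$ tokens solves exact MIPS when $s\le k$. We show that a space overhead of the same form, $(2U/k)^{O(k)}$, remains useful for much larger $s$.

- **All thresholds (Theorem 1).** For $1\le k\le s$, exact MIPS and the entire histogram of overlaps take time $\tilde O((2U/k)^{O(k)}+ne^{-k^2/s})$. Only the preprocessing is randomized.
- **Near containment (Theorem 2).** Suppose all sets have at most $M$ tokens and the best document misses $\Delta$ query tokens. Then $s$ can be replaced by $O(\sqrt{M(\Delta+k)})$. This is an expected-time guarantee for each fixed query.

Section 6 derives the exponents in the abstract. We do not improve hashing for large sets, or when a coarse approximation suffices.

Several ingredients are borrowed:

- Repeated subsampling with interpolation comes from Alman and Williams [10], who also interpret probabilistic polynomials as low rank plus sparse error [13].
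- Our covering families are Turán systems, used for set search in [14] and closely related to [3].
- Our hashed membership tests are one-hash Bloom filters [15].
- The sampling procedure in Section 5 adapts the disjointness protocols of [16] and [12].

The step we add is to choose the polynomial at query time so that the documents on which it errs can be retrieved from a few short buckets, over any vocabulary.

## 2 Background

### 2.1 Asymmetric Minwise Hashing and Chosen Path

**Fact 1** [2]. *For sets of at most $M$ tokens, MH-ALSH has collision probability $a/(2M-a)$. It solves $(S_0,cS_0)$-MIPS with space exponent $1+\rho$ and query exponent*
$$\rho=\rho_{\text{MH-ALSH}}=\frac{\log\frac{S_0}{2M-S_0}}{\log\frac{cS_0}{2M-cS_0}}.$$

On the same padded sets, Chosen Path [3] attains $\rho_{\rm CP}=\log(S_0/M)/\log(cS_0/M)$.

### 2.2 Probabilistic Polynomials

**Fact 2** [10]. *Every symmetric Boolean function of $s$ bits has a random polynomial of degree $O(\sqrt{s\log(1/\eta)})$ that errs on each input with probability at most $\eta$.*

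These facts serve as motivation and for comparison. Our constructions do not depend on them.

### 2.3 Notation

We write $\log$ for the base-2 logarithm and work on a word RAM. The notation $\tilde O$ hides factors polynomial in $f$, $\log n$ and $\log D$. Sets are stored sorted, and tables are balanced search trees. Put $\phi=1/(3n)$.

Fix an integer $k$ with $1\le k\le U$. The letter $B$ stands for any quantity bounded by
$$(2U/k)^{O(k)},$$
with an absolute constant in the exponent. Examples are $U^{O(1)}$, $2^{O(k)}$, and the number of subsets of size $O(k)$ in a set of size $O(U^2/k)$.

For $z\in\{0,1\}^s$ and $V\subseteq[s]$, let $z(V)=\sum_{t\in V}z_t$ and $|z|=z([s])$.

## 3 A Simple Exact Index for Binary Inner Products

The histogram of overlaps is the coefficient list of
$$\sum_{x\in\mathcal C}y^{|q\cap x|}=\sum_{A\subseteq q}(y-1)^{|A|}\,\#\{x\in\mathcal C:A\subseteq x\}.\tag{1}$$
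Storing all nonzero counts with $|A|\le k$ takes space $\tilde O(nB)$. If $\min\{f,M\}\le k$, we can then evaluate (1) in time $\tilde O(B)$.

### 3.1 Shortcomings

For larger sets, (1) requires counts that we have not stored. Fact 2 suggests substituting a polynomial of degree $O(k)$ that is wrong on about an $e^{-k^2/s}$ fraction of the documents. However, a single wrong term can spoil the sum. To repair the sum we must find all the offending documents, without examining the rest.

## 4 The New Index

In the three lemmas of this section, $s$ is any integer with $k\le s\le3f$.

### 4.1 What the Index Stores

**Definition 1.** Fix a query and a subcollection $X\subseteq\mathcal C$. A *presentation* assigns to each $x\in X$ a vector $z(x)\in\{0,1\}^s$ and proxy vectors $z^1(x),\dots,z^\Lambda(x)\in\{0,1\}^s$, where $\Lambda=\tilde O(1)$. It supports three operations.

- **(P1)** Compute $z(x)$ in time $\tilde O(1)$.
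- **(P2)** For $T\subseteq[s]$ with $|T|\le44k$, compute $N(T)=\#\{x:z(x)_t=1\text{ for all }t\in T\}$ in time $\tilde O(B)$.
- **(P3)** For $|T|\le k$ and $b\in\{0,1\}^T$, compute the size of $\mathrm{List}_i(T,b)=\{x:z^i(x)|_T=b\}$ in time $\tilde O(B)$. Its members can be listed in additional time $\tilde O(1)$ each.

The presentation is *faithful* if, for every $x$ and every $V\subseteq[s]$, some proxy $z^i(x)$ differs from $z(x)$ in at most $2k|V|/s$ positions of $V$.

Proxies are needed because (P3) tests for absent tokens, and a document has too many absent tokens to index directly.

**Lemma 1.** *Suppose the sets on one side, called the short side, have at most $s$ tokens. Let $z(x)$ record, for the tokens of the short set in increasing order, whether each belongs to the other set. Pad it with zeros to length $s$, so that $|z(x)|=|q\cap x|$.*

*Tables built in time and space $\tilde O(|X|B)$ present these vectors for every query. With probability at least $1-\phi$, the presentation is faithful for all queries and all $X\subseteq\mathcal C$.*

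**Proof.** Set
$$m=\lceil Us/k\rceil,\qquad \Lambda=\big\lceil\log\big(n(D+1)^f2^s/\phi\big)\big\rceil.$$
Draw independent universal hash functions $h_1,\dots,h_\Lambda:[D]\to[m]$. Let $z^i(x)_t$ be 1 if the $t$-th token of the short set has the same $h_i$-value as some token of the other set. Otherwise, and on padding positions, let it be 0.

Each proxy bit is wrong with probability at most $U/m\le k/s$. Fix $(q,x,V)$. By Markov's inequality, a given proxy has more than $2k|V|/s$ errors in $V$ with probability at most $1/2$. There are at most $n(D+1)^f2^s$ such triples. A union bound proves faithfulness.

Operation (P1) takes $s$ binary searches. For the other operations there are two cases.

*Short queries.* Store the counts in (1) for $|A|\le44k$. Then $N(T)$ is one lookup, or zero if $T$ includes a padding position.

For each $i$ and each $R\subseteq[m]$ with $|R|\le k$, put $x$ in the bucket $(i,R,R\cap h_i(x))$. The list $\mathrm{List}_i(T,b)$ is empty if $b$ requests a 1 at a padding position, or requests different bits for tokens with equal hashes. Otherwise it is a single bucket, with $R$ the set of hashes of the query tokens indexed by $T$.

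*Short documents.* Write $x=\{x_1<x_2<\cdots\}$. For each $T\subseteq[|x|]$ with $|T|\le44k$, increment the counter with key $(T,\{x_t:t\in T\})$. Then $N(T)$ is the sum of the counters $(T,A)$ over $A\subseteq q$ with $|A|=|T|$.

Give padding positions the hash value $0\notin[m]$. For each $i$, each $T$ with $|T|\le k$, and each $b$, put $x$ in the bucket $(i,T,b,R_1,R_0)$. Here $R_\beta$ is the set of its hash values at the positions $t\in T$ with $b_t=\beta$. Then $\mathrm{List}_i(T,b)$ is the disjoint union of those buckets for which $R_1\subseteq h_i(q)$ and $R_0\cap h_i(q)=\emptyset$. There are at most $B$ of them.

In both cases each document contributes $\tilde O(B)$ entries, and we store the size of every bucket. ∎

### 4.2 Covering Families

**Lemma 2.** *In time $\tilde O(B)$ we can sample, for all $v\le s$ and $1\le j\le\min\{k,v/8\}$, a family $\mathcal T_{v,j}$ of $j$-subsets of $[v]$ such that*
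$$|\mathcal T_{v,j}|=\tilde O\big(2^je^{-j^2/v}\big).$$
*With probability at least $1-\phi$, for all these pairs $(v,j)$, every $A\subseteq[v]$ with $|A|\ge v/2+2j$ contains a member of $\mathcal T_{v,j}$.*

**Proof.** A uniform $j$-subset lies in such an $A$ with probability at least
$$\Big(\frac{|A|-j}{v}\Big)^j\ge2^{-j}\Big(1+\frac{2j}{v}\Big)^j\ge2^{-j}e^{j^2/v},$$
since $1+u\ge e^{u/2}$ on $[0,1]$. Draw $\lceil\theta\,2^je^{-j^2/v}\rceil$ subsets independently, where $\theta=s+\ln(s^2/\phi)$. The probability that some $A$ is missed is at most $2^ve^{-\theta}\le\phi/s^2$. Now sum over the at most $s^2$ pairs $(v,j)$. The rounding is harmless because $2^je^{-j^2/v}\ge1$. ∎

### 4.3 A Polynomial Whose Errors Can Be Retrieved

**Lemma 3.** *Given a presentation and the families of Lemma 2, there is a deterministic algorithm that runs in time*
$$\tilde O\big(B+|X|e^{-k^2/s}\big).$$
*If the presentation is faithful and the families have the covering property, it outputs $\sum_{x\in X}y^{|z(x)|}$.*

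**Proof.** If $s>k^2$, scan $X$. Assume from now on that $s\le k^2$.

*Step 1: choose the splittings.* Start with $V_0=[s]$, and write $v_\ell=|V_\ell|$. While $v_\ell>8k$, do the following. Put $j_\ell=\lceil k\sqrt{v_\ell/s}\,\rceil$. Then
$$j_\ell\le k\le v_\ell/8,\qquad j_\ell^2/v_\ell\ge k^2/s,\qquad j_\ell\ge kv_\ell/s.\tag{2}$$
Regard $\mathcal T=\mathcal T_{v_\ell,j_\ell}$ as a family of subsets of $V_\ell$. For $\chi\in\{0,1\}^{V_\ell}$ with complement $\bar\chi$, define
$$\mathrm{cost}(\chi)=\sum_{i=1}^{\Lambda}\sum_{T\in\mathcal T}\Big(|\mathrm{List}_i(T,\chi|_T)|+|\mathrm{List}_i(T,\bar\chi|_T)|\Big).$$

For uniform $\chi$, each document belongs to each of these lists with probability exactly $2^{-j_\ell}$, whatever its proxy vectors are. Hence
$$\mathbb E\,\mathrm{cost}(\chi)=2\Lambda|X|\,|\mathcal T|\,2^{-j_\ell}=\tilde O\big(|X|e^{-k^2/s}\big).$$

Use (P3) to obtain the list sizes for all $i$, all $T\in\mathcal T$ and all $b$. They determine the conditional expectation of the cost under any partial assignment of $\chi$. By fixing one bit at a time, we find in time $\tilde O(B)$ a vector $\chi^\ell$ whose cost is at most the mean.

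Complementing $\chi^\ell$ preserves its cost, so we may assume that it has at most $v_\ell/2$ zeros. Let $V_{\ell+1}$ be its set of zeros.

Suppose the process stops at $V_L$. Then $v_\ell\le s2^{-\ell}$ and $v_L\le8k$. Since $s\le k^2$, also $L\le k$. Let $E$ be the union of all the lists counted in $\mathrm{cost}(\chi^\ell)$ for $\ell<L$. We can list $E$ and remove duplicates within the claimed time.

*Step 2: $E$ contains every irregular document.* Define the affine function
$$Y_\ell(z)=\#\{t\in V_\ell:z_t=\chi^\ell_t\}.$$
Call $z$ *regular* if $|Y_\ell(z)-v_\ell/2|\le4j_\ell$ for all $\ell<L$.

Suppose $Y_\ell(z(x))>v_\ell/2+4j_\ell$. By faithfulness and (2), some proxy $z^i(x)$ has at most $2j_\ell$ errors in $V_\ell$. It therefore agrees with $\chi^\ell$ in at least $v_\ell/2+2j_\ell$ positions. These positions contain a member $T$ of the covering family, so $x\in\mathrm{List}_i(T,\chi^\ell|_T)\subseteq E$.

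If $Y_\ell(z(x))<v_\ell/2-4j_\ell$, the same argument applies to the complement of $\chi^\ell$.

*Step 3: interpolate on the regular vectors.* By definition,
$$Y_\ell(z)=z(V_\ell)-2z(V_{\ell+1})+v_{\ell+1}.$$
Multiplying by $2^\ell$ and summing gives
$$|z|=2^Lz(V_L)+\sum_{\ell<L}2^\ell\big(Y_\ell(z)-v_{\ell+1}\big).\tag{3}$$

By Lagrange interpolation, there is a polynomial $g_\ell(u)$ of degree at most $8j_\ell$, with coefficients in $\mathbb Q[y,y^{-1}]$, such that
$$g_\ell(u)=y^{2^\ell(u-v_{\ell+1})}\quad\text{for all integers $u$ with }|u-v_\ell/2|\le4j_\ell.$$
Define
$$P(z)=\prod_{t\in V_L}\big(1+(y^{2^L}-1)z_t\big)\cdot\prod_{\ell<L}g_\ell\big(Y_\ell(z)\big).$$
By (3), $P(z)=y^{|z|}$ for every regular $z$. The degree of $P$ in $z$ is at most
$$8k+8\sum_{\ell<L}\big(k2^{-\ell/2}+1\big)\le8k+28k+8k=44k.$$

Lagrange basis polynomials on consecutive integer nodes take integer values at all integers. So on a Boolean input, $P$ is a Laurent polynomial in $y$ with exponents of size $O(s^2)$ and integer coefficients of $s^{O(1)}$ bits. It can be evaluated in time $s^{O(1)}$.

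On Boolean inputs, Möbius inversion gives
$$P(z)=\sum_{|T|\le44k}\alpha_T\prod_{t\in T}z_t,\qquad \alpha_T=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}P(\mathbf 1_{T'}).$$
All the coefficients $\alpha_T$ can thus be computed in time $\tilde O(B)$.

*Step 4: sum and correct.* Every document outside $E$ is regular, so
$$\sum_{x\in X}y^{|z(x)|}=\sum_{|T|\le44k}\alpha_TN(T)+\sum_{x\in E}\Big(y^{|z(x)|}-P(z(x))\Big).$$
The first sum takes time $\tilde O(B)$ by (P2). The second takes time $\tilde O(|E|)$ by (P1). ∎

### 4.4 The Main Theorem

**Theorem 1.** *Let $s=\min\{f,M\}$, $U=\max\{f,M\}$ and $1\le k\le s$. There is an index with space and preprocessing time $\tilde O(n(2U/k)^{O(k)})$ for which the following holds with probability at least $1-1/n$.*

*For every query of at most $f$ tokens, a deterministic algorithm returns the number of documents at each overlap value, and a document of maximum overlap, in worst-case time*
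$$\tilde O\big((2U/k)^{O(k)}+n\,e^{-k^2/s}\big).$$
*The top $\kappa$ documents can be returned by multiplying only the first term by $\kappa$.*

**Proof.** Place the documents at the leaves of a balanced binary tree. Build the tables of Lemma 1 at every node, using the same hash functions throughout, and sample the covering families once. Both random choices succeed with probability at least $1-2\phi\ge1-1/n$. Lemma 3 at the root gives the histogram.

To retrieve the top $\kappa$ documents, give the root the quota $\kappa$. At an internal node with positive quota, compute the histograms of both children. They determine how many of the node's top documents to take from each child, with ties broken arbitrarily. Recurse into the children with positive quota.

At each depth we query at most $2\kappa$ nodes, and their collections are disjoint. Each of the $O(\log n)$ depths therefore costs $\tilde O(\kappa B+ne^{-k^2/s})$. ∎

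## 5 Faster Search under Near Containment

In record matching, the best document often contains nearly the whole query. We can then find a set $H$ that contains most of the query, such that most documents either contain most of $H$ or are easy to discard. Only the differences from $H$ need to be passed to Lemma 3.

**Theorem 2.** *Let $f=M$ and $1\le k\le M$. There is an index with space and preprocessing time $\tilde O(n(2M/k)^{O(k)})$ with the following guarantee. Fix a query $q$, and let $\Delta=\min_{x\in\mathcal C}|q\setminus x|$. Without knowing $\Delta$, the index returns a document of maximum overlap with probability at least $1-1/n$, in expected time*
$$\tilde O\Big((2M/k)^{O(k)}+n\exp\Big(-\Omega\Big(\frac{k^2}{\sqrt{M(\Delta+k)}}\Big)\Big)\Big).$$

**Proof.** We first build an index for a fixed $\lambda$ with $k\le\lambda\le M/16$. It will be correct when $\Delta\le\lambda$, and its time bound will hold for every query. Set
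$$p=2\sqrt{\lambda/M}\le\tfrac12,\qquad w=pM,\qquad \sigma=k^2/w.$$
Then $\lambda=pw/4$ and $\sigma/p=k^2/(4\lambda)\le k/4$. We aim for expected time $\tilde O(B+ne^{-\sigma/6})$. If $\sigma<1$ a scan suffices, so assume $\sigma\ge1$.

*A sampling test.* For $\pi\in[p,1]$, draw $j=\lceil\sigma/\pi\rceil\le k$ elements of a set independently and uniformly.

- They avoid a subset of density above $\pi$ with probability at most $e^{-\sigma}$.
- They avoid a subset of density at most $\pi/4$ with probability at least $(1-\pi/4)^j\ge e^{-\pi j/3}\ge e^{-(\sigma+1)/3}$.

We use $\tau=\lceil e^{(\sigma+1)/3}\ln(1/\phi)\rceil$ independent trials. In the second case, some trial avoids the subset with probability at least $1-\phi$.

*Cores.* Let $r=\lceil1/p\rceil$. During preprocessing, draw independent samples $\mathcal R_0,\dots,\mathcal R_r$, each consisting of $W=\lceil e^\sigma\rceil$ independent uniform documents. A *core* is a set $x_0\cap\dots\cap x_i$ with $i\le r$ and $x_u\in\mathcal R_u$. Since $W\le e^{2\sigma}$ and $r+1\le2/p$, the number of cores is at most
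$$(r+1)W^{r+1}\le(r+1)e^{4\sigma/p}\le(r+1)e^k\le B.$$

A query selects a core in rounds.

- In round 0, a document $x$ is *useful* if $|q\setminus x|\le w$. If $\mathcal R_0$ contains a useful document, let $H$ be the first one. Otherwise stop.
- In round $i\ge1$, a document $x$ is *distant* if $|H\setminus x|>w$. It is *useful* if it is distant and $|q\cap(H\setminus x)|\le p|H\setminus x|$. If $\mathcal R_i$ contains a useful document, intersect $H$ with the first one. Otherwise stop.

Each intersection removes more than $pM$ tokens, so the process stops by round $r$. At most a $p$ fraction of the removed tokens belong to $q$. Hence, if a core is selected,
$$|q\setminus H|\le w+pM=2w.\tag{4}$$

Condition on the earlier rounds, and suppose a fraction $\mu$ of the collection is useful in the current one. The process stops with probability $(1-\mu)^W$, and $\mu(1-\mu)^W\le1/W$. Summing over rounds,
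$$\mathbb E[\text{number of useful documents in the last round}]\le(r+1)ne^{-\sigma}.\tag{5}$$

*Stopping in round 0.* Here $|q|>w$. Put $\pi=w/|q|\ge p$. In each of $\tau$ trials, sample $j$ tokens of $q$ and scan the documents containing all of them. Inverted lists for all subsets of at most $k$ tokens take space $\tilde O(nB)$.

If $\Delta\le\lambda$, an optimal document misses at most a $\pi/4$ fraction of $q$, so it is found with probability at least $1-\phi$. A document that is not useful misses more than a $\pi$ fraction. By (5), the expected number of entries read is $\tilde O(\tau ne^{-\sigma})=\tilde O(ne^{-2\sigma/3})$.

If the process stops in a later round, we search the distant documents and the remaining documents separately.

*Distant documents.* For every core $H$ and every distant document $x$, run $\tau$ trials on $H\setminus x$ during preprocessing, with $\pi=p$. Store $x$ under each sampled set. The query reads the buckets of all subsets of $H\setminus q$ of size at most $k$.

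Suppose $\Delta\le\lambda$ and an optimal document $x$ is distant. Then $q$ has density at most $\lambda/w=p/4$ in $H\setminus x$, so $x$ is found with probability at least $1-\phi$. For a distant document that is not useful, the density exceeds $p$. By (5), the expected number of entries read is again $\tilde O(ne^{-2\sigma/3})$.

*The remaining documents.* Let $G=\lceil w\rceil$ and $s=3G$, so that $k\le s\le3M$. Introduce $G$ dummy tokens that occur in no query. Pad $H\setminus x$ with dummies to a sorted list $\bar x_1<\dots<\bar x_G$. Define $z(x)\in\{0,1\}^s$ in two parts:

- The first $2G$ bits record which tokens of $q\setminus H$ lie in $x$, padded with zeros. This is possible by (4).
- Bit $2G+t$ is 1 exactly when $\bar x_t\notin q$.

Then
$$|q\cap x|=|z(x)|+|q\cap H|-G,$$
so it suffices to maximize $|z(x)|$.

We present these vectors as follows. For each core and each $T_2\subseteq[G]$ with $|T_2|\le44k$, group the documents by the set $\{\bar x_t:t\in T_2\}$. This set is drawn from at most $2M$ tokens, so there are at most $B$ groups. Because the lists are sorted, a group's key and $q$ determine the bits $2G+t$ for $t\in T_2$.

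For each group, build the short-query tables of Lemma 1, with parameter $s$ and shared hash functions. We query these tables with $q\setminus H$. The proxies use the hashed bits in the first part and the true bits in the second. To perform (P2) or (P3), select the groups that match the second part of the request and combine their answers to the first part. This presentation is faithful whenever the one in Lemma 1 is.

Lemma 3 and the binary tree of Theorem 1 now find the best remaining document in time
$$\tilde O\big(B+ne^{-k^2/(3G)}\big)\le\tilde O\big(B+ne^{-\sigma/6}\big).$$
We return the best document encountered. If $\Delta\le\lambda$, it is optimal with probability at least $1-3\phi=1-1/n$. All the tables together take space and preprocessing time $\tilde O(nB)$.

*Unknown $\Delta$.* Build this index for $\lambda=k,2k,4k,\dots$ up to $M/16$. Try the indexes in order, and stop when the returned document misses at most $\lambda$ query tokens. This cannot happen while $\lambda<\Delta$. The first $\lambda\ge\Delta$ is at most $2(\Delta+k)$, and it succeeds with probability at least $1-1/n$. Up to that point, $\sigma=\Omega(k^2/\sqrt{M(\Delta+k)})$.

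If the list is exhausted, use Theorem 1. When the list contains no $\lambda\ge\Delta$, we have $\Delta+k>M/32$, so Theorem 1 gives the claimed bound. Finally, run a linear scan in parallel. The failure event then adds only $\tilde O(1)$ to the expected time. ∎

## 6 Theoretical Comparisons

Put
$$K=\max\Big\{1,\frac{\min\{f,M\}}{\log n}\Big\},\qquad C=\max\Big\{2,\frac{\max\{f,M\}}{\log n}\Big\}.$$

**Corollary 1.** *For every $\varepsilon\in(0,1/2]$ there is a $\gamma>0$, depending only on $\varepsilon$, such that space and preprocessing time $\tilde O(n^{1+\varepsilon})$ suffice for the following.*

*(a) The guarantee of Theorem 1, with query time $\tilde O(n^{1-\gamma/(K\log^2C)})$.*

*(b) For $f=M$, the guarantee of Theorem 2, with expected time $\tilde O(n^{1-\gamma/(\sqrt{C\delta}\log^2C)})$ whenever $\Delta\le\delta\log n$ and $\delta\ge1$.*

**Proof.** We may raise $f$ and $M$ to at least $\lfloor\log n\rfloor$ without changing $K$ or $C$. Let $k_0=\beta\log n/\log C$ for a small constant $\beta$. If $k_0<1$, a scan meets both bounds. Otherwise take $k=\lfloor k_0\rfloor\ge k_0/2$. Then
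$$k\log(2U/k)\le\beta\big(2+\log(4/\beta)\big)\log n,$$
so $B\le n^\varepsilon$ when $\beta$ is small enough. Moreover,
$$\frac{k^2}{\min\{f,M\}}\ge\frac{\beta^2\log n}{4K\log^2C},\qquad
\frac{k^2}{\sqrt{M(\Delta+k)}}\ge\frac{\beta^2\log n}{4\sqrt{2C\delta}\,\log^2C}.$$
The two theorems give the result. ∎

### 6.1 Comparison with Hashing

For $S_0\le M/2$, the formulas of Section 2.1 give
$$1-\rho_{\text{MH-ALSH}}\le\frac{2\log(1/c)}{\log(M/S_0)},\qquad 1-\rho_{\rm CP}\le\frac{\log(1/c)}{\log(M/S_0)}.$$
With $c=1-1/S_0$ and $S_0=\Theta(\log n)$, both guarantees are within a constant factor of a linear scan. Corollary 1(a) saves a fixed power of $n$ for every fixed $C$.

It also has the smaller exponent for *approximate* search whenever
$$\log(1/c)<\frac{\gamma\log(M/S_0)}{2K\log^2C}.$$

### 6.2 Comparison with Exact Indexes

The table lists the guaranteed saving $1-\rho$, where the query time is $\tilde O(n^\rho)$.

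| Index | Exact problem | Vocabulary | Saving |
|---|---|---|---|
| [7, 8] | containment | $C\log n$ | $\Omega(1/(C\log C))$ |
| [9] with [7] | all thresholds | $C\log n$ | exponentially small in $C$ |
| [12] | document contained in query | any | $\Omega(1/(C\log^2C))$ |
| Corollary 1(a) | all thresholds, with counts | any | $\Omega(1/(K\log^2C))$ |
| Corollary 1(b) | at most $\delta\log n$ query tokens missing | any | $\Omega(1/(\sqrt{C\delta}\log^2C))$ |

Indexing each document size separately lets Corollary 1(a) decide containment in either direction. When $K$ is constant, its dependence on the longer side is exponentially better than in the earlier containment bounds. When $K=C$, it matches the order of saving in [12] while covering all thresholds. We do not treat the general wildcard patterns of [12].

### 6.3 Why Some Dependence on Document Length Remains

The Orthogonal Vectors conjecture concerns two lists of $n$ Boolean vectors in dimension $d\lceil\log n\rceil$. It asserts that there is no $\eta>0$ for which an orthogonal pair can be detected in randomized time $O(n^{2-\eta})$ for every constant $d$.

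Apply the standard block encoding, as in [9]. Cut the coordinates into $\lceil\log n\rceil$ blocks of length $d$, and use pairs (block, pattern) as tokens. A query holds its own pattern in each block. A document holds every pattern orthogonal to its own in that block. Then $f=\lceil\log n\rceil$ and $M\le2^df$, and the overlap equals $f$ exactly for orthogonal pairs.

With preprocessing time $\tilde O(n^{1+\varepsilon})$ and $\varepsilon\le1/2$, a saving independent of $C$ would therefore refute the conjecture, already for $K\le2$.

## 7 Conclusion

For sets of logarithmic size, binary MIPS can be solved exactly in polynomially sublinear time and $\tilde O(n^{1+\varepsilon})$ space over any vocabulary. The saving is governed by the shorter side and depends only logarithmically on the longer one. The constants are large, and we make no claim about practical performance.

The guarantee of MH-ALSH is expressed through the threshold $S_0$, whereas Theorem 1 uses $\min\{f,M\}$. The two are comparable at constant containment thresholds. We leave open whether $S_0$ can replace $\min\{f,M\}$ in general.
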